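# When is less information more? Disclosing demand in nonatomic parking and routing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who knows how many drivers compete for parking or road space can simply tell them. We ask when this is the best she can do, assuming nonatomic Bayesian drivers and an operator who commits to public and private messages. Let demand range over an interval, on any network with BPR costs of a common exponent. We prove a dichotomy. Either one mixed action is an equilibrium at every demand level, and all information mechanisms then cost the same, or some mechanism is strictly cheaper than full disclosure in all of its equilibria. The dichotomy also holds for polynomial costs with nonnegative coefficients and distinct free-flow route costs, for multi-zone parking games with distinct fees and, if the interval is unbounded, for all semialgebraic costs. With BPR costs and a demand vector of full support, full disclosure is optimal exactly when the price of anarchy is one at every demand. Moreover, suppose that each cost is constant or strictly increasing, that demands fill a box reaching down to zero, and that each driver class can by itself congest its unique best route. Then withholding information can benefit *all* classes at once. The gain may approach the entire price of anarchy, but it has no positive lower bound that is uniform over games.

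**Keywords:** parking games, congestion games, uncertainty, information design, price of anarchy

## 1. Introduction

When users compete for a scarce service, information about the competition has two effects. It helps each user avoid crowded resources, and it steers all users towards the same uncrowded ones. The operator of a parking or navigation service must therefore decide how much of her knowledge to pass on.

Kokolaki, Karaliopoulos and Stavrakakis [13] studied this question for drivers who choose between cheap on-street spots and an expensive private lot. They found a *less-is-more effect*: drivers who know only an upper bound on demand may pay less than drivers who know it exactly. They suggested that such effects extend to competitive services in general. Their effect, however, arises at particular demand levels and relies on drivers who plan for the worst case. For Bayesian drivers, the closest general result points the other way. Griesbach et al. [11] show that in series-parallel networks with affine costs, no *public* signal about demand improves on full disclosure.

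This leaves two questions. Is less-is-more an exception or the rule, once drivers hold correct beliefs and the operator can address them individually? And must some groups of drivers pay for the gain of others?

We answer both for nonatomic congestion games, without restricting the network.

- **Less is more whenever information matters.** Suppose demand ranges over an interval and the game belongs to one of four families, which include the standard BPR traffic model and the parking game. Then full disclosure is optimal only if every mechanism is (Theorem 4.1).
- **Any inefficiency can be reduced.** For BPR costs and demand of full support, full disclosure is optimal if and only if selfish behavior is already socially optimal at every demand (Corollary 4.1).
- **No class has to lose.** Suppose each cost is constant or strictly increasing, demands fill a box reaching down to zero, and each class can congest its unique best route. Then one mechanism strictly lowers the expected cost of every class (Theorem 4.2).

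The proofs share one idea. A driver's equilibrium route can be read as a noisy signal about demand. If full disclosure is optimal, the equilibrium route under proportionally lighter traffic must be a *garbling* of this signal, in the sense of Blackwell [6]. We show that, in the games above, such garblings cannot exist if route choice responds to demand.

Section 2 defines the game and Section 3 treats complete information. Section 4 derives the main results, with the two longer proofs left for the Appendix. Section 5 examines the size of the gain and shows that some hypothesis on the costs is necessary. We review related work in Section 6 and discuss the assumptions in Section 7.

## 2. The resource selection game

Drivers are individually negligible. They are grouped into classes, for example by origin and destination.

**Definition 2.1.** A *resource selection game with unknown demand* consists of:

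- a finite set $E$ of resources, each with a continuous nondecreasing cost $c_e:[0,\infty)\to[0,\infty)$;
- classes $i=1,\dots,n$, each with a finite nonempty set $\mathcal R_i$ of *routes*, which are subsets of $E$;
- a common prior $F$ over demand vectors $d\in(0,\infty)^n$.

Routes of different classes count as distinct, and $\mathcal R$ is the set of all routes. The support of $F$ is taken within $(0,\infty)^n$. To keep expected costs finite, we assume $\mathbb E\big[|d|\sum_e c_e(|d|)\big]<\infty$, where $|d|=\sum_i d_i$.

A *mixed action* $p$ specifies a distribution over $\mathcal R_i$ for each class. It induces the flow $f=d\circ p$, with $f_r=d_ip_r$ for $r\in\mathcal R_i$. The loads, route costs, class costs and social cost are
$$x_e=\sum_{r\ni e}f_r,\qquad c_r(f)=\sum_{e\in r}c_e(x_e),\qquad C_i(f)=\sum_{r\in\mathcal R_i}f_rc_r(f),\qquad C=\sum_iC_i .$$
The *free-flow cost* of route $r$ is $b_r=c_r(0)$.

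Two cases are of particular interest. The costs are *BPR* if $c_e(x)=\beta_e+\alpha_ex^\nu$, with $\alpha_e,\beta_e\ge0$ and a common exponent $\nu>0$. In a *parking game* there is one class and each route is a single resource. One resource is a private lot with constant fee $\beta_0$. The others are on-street zones with capacity $R_e>0$, fee $\beta_e$ and cost $\gamma_e>\beta_e$ for a failed attempt:
$$c_e(x)=\gamma_e-(\gamma_e-\beta_e)\min(1,R_e/x).$$
With one zone, this is the nonatomic version of the game in [13].

**Definition 2.2.** An *information mechanism* has a finite message set $M_i$ for each class. After observing $d$, the operator draws, by a commonly known rule, a public announcement $\omega$ and a distribution over each $M_i$, jointly denoted $\pi$. A random fraction $\pi_s$ of class $i$ privately receives the message $s\in M_i$.

A driver sees only $\omega$ and her own message. Let $K_{rs}(\omega)$ be the probability that she takes route $r$ after message $s$, so that $f=d\circ K(\omega)\pi$. This strategy is an *equilibrium* if, almost surely, $K_{rs}(\omega)>0$ only when $r$ minimizes
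$$\mathbb E[d_i\pi_s\,c_r(f)\mid\omega]$$
over $\mathcal R_i$. The weight $d_i\pi_s$ is the mass of drivers in her position. It accounts for what she learns from being present and from her message. Summing over messages gives the usual *obedience* inequalities
$$\mathbb E\big[f_r\,(c_r(f)-c_{r'}(f))\big]\le0\qquad\text{for all } r,r'\in\mathcal R_i. \tag{1}$$

## 3. Complete knowledge of demand

Under *full disclosure* the operator announces $\omega=d$.

**Existence:** Let $W(d)$ be the set of mixed actions under which, at demand $d$, each class uses only its cheapest routes. By [5], these are the minimizers over $p$ of $\Phi(d\circ p)$, where
$$\Phi(f)=\sum_e\int_0^{x_e}c_e(u)\,du$$
is convex and $\partial\Phi/\partial f_r=c_r$. Thus $W(d)$ is nonempty, compact and convex. We write $V(d)$ for the minimum. All members of $W(d)$ give the same class costs $C_i^*(d)$, whose sum is $C^*(d)$; see also Lemma 4.1.

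**Efficiency:** The *price of anarchy* at $d$ is the ratio of $C^*(d)$ to $\min_pC(d\circ p)$, taken to be one if both vanish. We call full disclosure *optimal* if no equilibrium of any mechanism has expected social cost below $\mathbb E\,C^*(d)$. A mechanism *beats* full disclosure if it has an equilibrium and *all* of its equilibria have expected social cost strictly below $\mathbb E\,C^*(d)$.

In one case the operator has no influence at all.

**Definition 3.1.** *Information matters* on a set $\Sigma$ of demands if $\bigcap_{d\in\Sigma}W(d)=\emptyset$.

**Proposition 3.1.** *If information does not matter on the support of $F$, then every equilibrium of every mechanism gives each class the expected cost $\mathbb E\,C_i^*(d)$.*

*Proof.* Let $p$ be an equilibrium throughout the support. Multiply (1) by $p_{r'}$ and sum over all pairs of routes of the same class. This gives $\mathbb E\langle\nabla\Phi(f),f-d\circ p\rangle\le0$. By convexity, $\mathbb E[\Phi(f)-V(d)]\le0$. Hence $f$ is almost surely a complete-information equilibrium flow. ∎

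## 4. Incomplete knowledge of the demand

### 4.1 Announcing a shortlist of demands

The mechanisms we use have a simple form. The operator announces a few candidate demands, one of which is true. She then privately suggests a route to each driver, who is free to ignore it.

**Definition 4.1.** A *shortlist* is a finite sequence $L=(d^j,p^j)_{j=1}^k$ of demands and mixed actions. In the associated game, an index $j$ is drawn uniformly, the demand is $d^j$, and routes are suggested in the proportions $p^j$.

A strategy is now a *garbling*: a nonnegative matrix $K$, indexed by routes, whose columns sum to one and which has $K_{rs}=0$ unless $r$ and $s$ belong to the same class. It induces the flows $f^j=d^j\circ Kp^j$. Put
$$V(L)=\min_K\sum_j\Phi(f^j).$$
Given $w\in\mathbb R^n$, let $L_t$ be the shortlist with demands $d_i^je^{w_it}$ and the *same* suggestions $p^j$.

**Equilibria:** The following facts are of a standard kind; compare [8, 18].

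**Lemma 4.1.** *The equilibria of $L$ are the minimizers defining $V(L)$. They all give the same resource costs at each index $j$, and the same values $C_i(L)=\sum_jC_i(f^j)$. These values are continuous in the demands, and*
$$\frac{d}{dt}V(L_t)=\sum_iw_i\,C_i(L_t).$$

*Proof.* The objective is convex in $K$. For $r,s\in\mathcal R_i$, its derivative in $K_{rs}$ is $\sum_jd_i^jp_s^jc_r(f^j)$. Its optimality conditions are therefore the equilibrium conditions.

On the segment between two minimizers the objective is constant. Each of its convex terms $\int_0^{x_e^j}c_e$ is then affine on that segment, so $c_e(x_e^j)$ agrees at the two ends. Hence so does
$$C_i(L)=\sum_{s\in\mathcal R_i}\min_{r\in\mathcal R_i}\sum_jd_i^jp_s^jc_r(f^j).$$
Continuity follows because garblings form a compact set and limits of minimizers are minimizers.

Finally, let $g(t,K)$ be the objective for $L_t$, and let $K_t$ minimize it. Then
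$$g(t',K_{t'})-g(t,K_{t'})\le V(L_{t'})-V(L_t)\le g(t',K_t)-g(t,K_t).$$
The derivative $\partial_tg=\sum_iw_i\sum_jC_i(f^j)$ is jointly continuous and takes the same value at all minimizers. Divide by $t'-t$ and let $t'\to t$. ∎

**Efficiency:** Define the *excess cost* and the *potential gap* of a shortlist by
$$X_i(L)=C_i(L)-\sum_jC_i^*(d^j),\qquad G(L)=V(L)-\sum_jV(d^j).$$
The excess cost may have either sign. The gap is nonnegative, and it vanishes exactly when one garbling $K$ satisfies $Kp^j\in W(d^j)$ for all $j$. Lemma 4.1, applied to $L$ and to each of its entries separately, gives
$$\frac{d}{dt}G(L_t)=w\cdot X(L_t). \tag{2}$$

The next lemma shows that a shortlist can be used under any prior whose support contains its demands.

**Lemma 4.2.** *Let $\bar X=\sum_l\lambda_lX(L^l)$ be a finite convex combination, where all the shortlists have their demands in the support of $F$. For every $\eta>0$ there are $\varepsilon>0$ and a mechanism that has an equilibrium and whose equilibria all satisfy*
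$$\big|\,\mathbb E\,C_i(f)-\mathbb E\,C_i^*(d)-\varepsilon\bar X_i\,\big|\le\varepsilon\eta\qquad\text{for all } i.$$

*Proof.* Choose a neighborhood $U_{lj}$ of the $j$-th demand of $L^l$, small enough that moving the demands within these neighborhoods changes each $X_i(L^l)$ by at most $\eta$. Let $F_{lj}$ be $F$ conditioned on $U_{lj}$. Choose $\varepsilon>0$ with $\sum_{l,j}\varepsilon\lambda_l/F(U_{lj})\le1$.

On observing $d$, the operator selects the pair $(l,j)$ with probability $\varepsilon\lambda_l\mathbf 1[d\in U_{lj}]/F(U_{lj})$. If she selects no pair, she discloses $d$. Otherwise she puts $d$ in position $j$ of a list and fills each other position $j'$ with an independent draw from $F_{lj'}$. She announces $l$ and the list, and sends the suggestions of entry $j$ of $L^l$.

For each pair $(l,j)$, the resulting measure on lists is $\varepsilon\lambda_l\bigotimes_{j'}F_{lj'}$, which does not depend on $j$. Given the announcement, $j$ is therefore uniform, and the drivers play the announced shortlist game. Choosing the minimizer of least norm gives a measurable equilibrium. In every equilibrium, the expected excess cost of class $i$ is $\varepsilon\sum_l\lambda_l\mathbb E\,X_i(\tilde L^l)$, where $\tilde L^l$ is $L^l$ with its demands drawn from the $F_{lj}$. ∎

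We now turn the absence of a profitable shortlist into a constraint on the complete-information equilibria.

**Lemma 4.3 (garbling).** *Let $d(t)=(m_ie^{w_it})_{i=1}^n$, where $m\in(0,\infty)^n$ and $t$ ranges over an interval $T$. Suppose that $w\cdot X(L)\ge0$ for every shortlist with demands on this curve. Let $h>0$, let $T'\subseteq T$ satisfy $T'-h\subseteq T$, and choose any $p(t)\in W(d(t))$ for $t\in T'$. Then there is a single garbling $K$ with*
$$Kp(t)\in W(d(t-h))\qquad\text{for all } t\in T'.$$

*Proof.* Take $t_1,\dots,t_k\in T'$ and let $L=(d(t_j),p(t_j))_j$. The identity garbling shows that $G(L)=0$. For $-h\le\tau\le0$, the demands of $L_\tau$ lie on the curve, so $G(L_\tau)$ is nondecreasing in $\tau$ by (2). Since it is nonnegative, $G(L_{-h})=0$. Thus some garbling works for $t_1,\dots,t_k$.

For each $t$, the garblings that work form a closed subset of a compact set. These sets have the finite intersection property, so they have a common member. ∎

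### 4.2 Less-is-more effects on the social cost

**Theorem 4.1.** *Let the support of $F$ contain $\Sigma=\{Dm:D\in J\}$, where $m\in(0,\infty)^n$ and $J\subseteq(0,\infty)$ is an interval of positive length. Assume one of the following:*

- *(a) the costs are BPR;*
- *(b) each cost is constant or is real-analytic with positive derivative on $(0,\infty)$, and the routes of each class have pairwise distinct free-flow costs;*
- *(c) the game is a parking game with pairwise distinct fees;*
- *(d) the costs are semialgebraic and $J$ is unbounded.*

*If information matters on $\Sigma$, then some mechanism beats full disclosure. In particular, when the support equals $\Sigma$, full disclosure is optimal if and only if information does not matter on $\Sigma$.*

*Proof.* See Appendix A. ∎

Case (b) includes polynomials with nonnegative coefficients and arbitrary degrees. Case (d) includes all piecewise rational costs with finitely many pieces. The prior enters only through its support, so an arbitrarily narrow range of demands suffices if the equilibrium responds to demand within it.

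**Corollary 4.1.** *Let the costs be BPR, and let the support of $F$ be closed under multiplication by positive scalars, as it is when $F$ has full support. Then full disclosure is optimal if and only if the price of anarchy equals one at every demand in the support. Otherwise some mechanism beats it.*

*Proof.* If the price of anarchy is always one, no mechanism can lower the cost. Conversely, suppose that no mechanism beats full disclosure, and let $d$ be in the support. By Theorem 4.1, some $p$ is an equilibrium on the whole ray through $d$.

Put $\rho=(\nu+1)^{1/\nu}$. The social cost is convex and satisfies $\partial C/\partial f_r=c_r(\rho f)$. Thus $p\in W(\rho d)$ says that $d\circ p$ is socially optimal. Since also $p\in W(d)$, the price of anarchy at $d$ is one. ∎

### 4.3 Less-is-more effects on every class

A lower social cost could conceal losses for some origins or destinations. The next theorem gives conditions under which these can be avoided. It requires no smoothness.

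**Theorem 4.2.** *Let each cost be constant or strictly increasing, and let the support of $F$ contain a box $\prod_i(0,\bar d_i]$. Suppose that, for each class $i$:*

- *a unique route $r_i\in\mathcal R_i$ has the least free-flow cost;*
- *if a mass $\bar d_i$ takes $r_i$ in an otherwise empty system, another route of class $i$ is strictly cheaper.*

*Then there is a mechanism that has an equilibrium and in all of whose equilibria*
$$\mathbb E\,C_i(f)<\mathbb E\,C_i^*(d)\qquad\text{for every class } i.$$

*Proof.* See Appendix B. ∎

Under full support, the second condition holds for large $\bar d_i$ if, for example, class $i$ has a fixed-cost fallback and $r_i$ contains a resource of unbounded cost.

## 5. Numerical results

### 5.1 Impact of information in the parking game

Take one zone with $50$ spots, fee $1$ and failure cost $7$, and a private lot with fee $5$. These values are also used in [13]. Let demand be $150$ or $600$ with equal probability. Under full disclosure, $150$ drivers compete in either case and everyone pays $5$ on average.

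Now tell only one sixth of the drivers the demand. In equilibrium, informed drivers compete only when demand is low, and the others compete with probability $2/5$. The on-street loads are $75$ and $200$, with costs $3$ and $5.5$. An uninformed driver gives the two demands probabilities $1/5$ and $4/5$. She expects to pay $5$ on the street and is indeed indifferent.

| Regime | Competitors (low, high demand) | Expected social cost |
|---|---|---|
| Nobody informed | 60, 240 | 1875 |
| Everybody informed | 150, 150 | 1875 |
| One sixth informed | 75, 200 | 1850 |
| Central assignment | 50, 50 | 1675 |

### 5.2 Size of the gain

No mechanism can improve on full disclosure by more than the worst price of anarchy over the support. For polynomials of degree at most $\nu$ with nonnegative coefficients, the tight bound on this quantity is $P_\nu=\big(1-\nu(\nu+1)^{-1-1/\nu}\big)^{-1}$ [16]. For instance, $P_1=4/3$ and $P_4\approx2.15$. Nachbar and Xu [15] show that signaling can attain such bounds when the cost functions are uncertain. A variant of their construction needs only slight uncertainty about demand.

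**Proposition 5.1.** *For two routes with costs $x^\nu$ and $1$, there are priors with $\mathbb E|D-1|\to0$, and mechanisms, for which the ratio of the full-disclosure cost to the equilibrium cost tends to $P_\nu$.*

*Proof.* Put $q=(\nu+1)^{-1/\nu}$ and let $N$ be large. Demand is $N^2$ with probability $\varepsilon$ and $1$ otherwise, where
$$(1-\varepsilon)\big(1-(q+1/N)^\nu\big)=\varepsilon N^2(N^\nu-1).$$
Then $\varepsilon N^2\to0$, and full disclosure costs $\mathbb ED\to1$.

Tell a fraction $q$ of the drivers the demand. Let them take the first route exactly when demand is low, and let the others take it with probability $1/(N(1-q))$. Its loads are $q+1/N<1$ and $N>1$. The informed drivers thus act optimally, and the equation for $\varepsilon$ makes the others indifferent. The expected cost is
$$\mathbb ED-(1-\varepsilon)\,q\,\big(1-(q+1/N)^\nu\big)\;\longrightarrow\;1-q(1-q^\nu)=1/P_\nu .\qquad∎$$

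In the other direction, Theorem 4.1 cannot be strengthened to a uniform saving, even when the inefficiency stays bounded away from zero.

**Proposition 5.2.** *Take parallel routes $k=0,\dots,N$ with costs $k+x$, and any prior on $[N^2/8,N^2/4]$. As $N\to\infty$, the price of anarchy tends to $3\sqrt2/4>1$ uniformly on this interval. Yet no mechanism saves more than a fraction $O(1/N)$ of the full-disclosure cost.*

*Proof.* Use $f_k(f_k-f_{k-1})\ge(f_k^2-f_{k-1}^2)/2$ and sum by parts. For every flow of total mass $D$,
$$C(f)+\sum_{k=1}^N\frac k2f_k(c_k-c_{k-1})\ge\sum_{k=0}^N\Big(\frac34f_k^2+\frac32kf_k\Big)=\frac32\Phi(f)\ge\frac32V(D).$$
By (1), every equilibrium of every mechanism costs at least $\frac32\mathbb E\,V(D)$.

The complete-information equilibrium is $f_k=(\kappa-k)_+$, with $\kappa=\sqrt{2D}+O(1)$. Both $C^*(D)=D\kappa$ and $\frac32V(D)=\frac34\sum_k(\kappa^2-k^2)_+$ equal $\sqrt2\,D^{3/2}(1+O(1/N))$. The social optimum is $f_k=(\mu-k)_+/2$, with $\mu=2\sqrt D+O(1)$, and costs $\frac43D^{3/2}(1+O(1/N))$. ∎

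### 5.3 Impact of the cost functions

The dichotomy does not hold for arbitrary costs. In particular, case (d) of Theorem 4.1 fails on bounded intervals.

**Proposition 5.3.** *There is a two-route game with semialgebraic costs in which information matters on every nondegenerate subinterval of $(0,1/4]$, but full disclosure is optimal for every prior on $(0,1/4]$.*

*Proof.* Let $c_1(x)=\frac12\big(1-\sqrt{(1-4x)_+}\big)$ and $c_2(x)=\sqrt x$. For $D\le1/4$, the unique equilibrium is $p=(1-D,D)$, and $C^*(D)=D^2$.

For any flow of total mass $D$, let $s,t\in[0,1/2]$ be the two route costs. Then $f_1=s-s^2$ and $f_2=t^2$, and expanding gives
$$C(f)+f_2(c_2-c_1)-D^2=(s-t)^2\big(s+2t-(s+t)^2\big)\ge0.$$
Take expectations and apply (1). ∎

## 6. Related work

Transportation researchers have long observed that informing drivers need not reduce congestion [3, 14]. Ashlagi, Monderer and Tennenholtz [4] showed that ignorance of the number of players can help players who plan for the worst case, and [13] applied their equilibrium concept to parking. The informational Braess paradox of Acemoglu et al. [1] concerns knowledge of which routes exist.

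Das, Kamenica and Mirka [9] illustrated through examples how information design can reduce congestion. Griesbach et al. characterize the single-commodity affine networks in which full disclosure is always the best public signal, both for uncertain offsets [10] and for uncertain demand [11]. These are the series-parallel networks. The second paper has the model closest to ours. Theorem 4.1 applies to those networks as well, so allowing private messages changes the answer. For private signals about uncertain affine costs, Ambrogio, Cianfanelli and Como [2] characterize when the social optimum is attainable, in networks whose link flows determine their path flows. Obedience in nonatomic games is studied by Koessler, Scarsini and Tomala [12], and Proposition 3.1 is a direct variant of their result for complete information.

Our tools also have precedents. Wu, Amin and Ozdaglar [18] express Bayesian routing equilibria through a potential and relate its derivatives to the costs of differently informed populations. Cominetti, Dose and Scarsini [8] use the derivative of the potential with respect to demand. The nearest relative of Lemma 4.3 is due to Verbree and Cherukuri [17]. They show, for affine networks, that a set of paths that is unnecessary at one demand either stays unnecessary at all lower demands or causes Braess's paradox at one of them. Lemma 4.3 makes an analogous comparison for information.

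To our knowledge, the garbling condition, its consequences in the Appendix, and Theorems 4.1 and 4.2 are new.

## 7. Conclusions - Discussion

In the games covered by Theorem 4.1, the less-is-more effect needs neither pessimistic drivers nor a special network. It is available as soon as equilibrium behavior depends on demand. Under the conditions of Theorem 4.2, all classes can share the benefit. We close with two assumptions behind these results.

**Large populations:** The strict gains persist with many finite drivers, for bounded demand and symmetric equilibria. Give class $i$ exactly $\lceil Nd_i\rceil$ drivers of weight $1/N$, and draw their suggestions independently in the mechanism of Lemma 4.2. Fix an announcement and a convergent subsequence of equilibrium strategies. By the law of large numbers, the loads converge in probability, so the limit strategy is an equilibrium of the shortlist game. Its class costs are unique by Lemma 4.1. Dominated convergence then gives convergence of the expected costs. The same argument applies to full disclosure, so the strict inequalities hold for large $N$.

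**The operator's control of information:** We assume that the operator can commit and that drivers do not pool their messages. Exchange of information among vehicles, which motivated [13], would constrain her. We have also not computed optimal mechanisms or bounded the length of the shortlists. Finally, we do not settle the dichotomy on bounded intervals for general polynomial costs with tied free-flow route costs.

## Appendix

### A. Proof of Theorem 4.1

Suppose that no mechanism beats full disclosure. We show that information does not matter on $\Sigma$. Together with Proposition 3.1, this proves the theorem.

Write $W(D)$ for $W(Dm)$. By Lemma 4.2, every shortlist on $\Sigma$ has $\sum_iX_i\ge0$. Lemma 4.3, with $w=(1,\dots,1)$, $D=e^t$ and $\theta=e^{-h}$, gives the following property.

> **(∗)** Let $0<\theta<1$, let $J'\subseteq J$ satisfy $\theta J'\subseteq J$, and choose $p(D)\in W(D)$ for $D\in J'$. Then one garbling $K$ satisfies $Kp(D)\in W(\theta D)$ for all $D\in J'$.

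#### A.1 Cases (a) and (b)

In both cases, each cost is constant or analytic with positive derivative on $(0,\infty)$. We fix the routes used on a small range of demands and follow the equilibrium on those routes as demand decreases, possibly far outside $J$. Property (∗) will prevent any of them from being abandoned.

**Step 1: the set of used routes.** Route flows need not be unique, so we first pass to coordinates that are. Let $E^+$ be the set of nonconstant resources. To each route $r$ attach the vector $a_r\in\mathbb R^{E^+}\times\mathbb R^n\times\mathbb R$ consisting of its incidence vector on $E^+$, the indicator of its class, and the total cost of its constant resources. Put $Af=\sum_rf_ra_r$. Writing $y_0$ for the last coordinate, we have
$$\Phi(f)=\Psi(Af),\qquad\Psi(y)=y_0+\sum_{e\in E^+}\int_0^{y_e}c_e(u)\,du .$$

For a set $S$ of routes that meets every class, let $Q_S$ be the cone generated by $\{a_r:r\in S\}$. Its relative interior $\operatorname{ri}Q_S$ consists of the strictly positive combinations of these vectors. For any $D>0$, let $y^S(D)$ minimize $\Psi$ over the points of $Q_S$ with class coordinates $Dm$. Strict convexity determines the coordinates in $E^+$, and the minimum value then determines $y_0$. Thus $y^S(D)$ is unique, and hence continuous in $D$.

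Write $y=y^{\mathcal R}$. A flow $f\ge0$ is an equilibrium at $D$ exactly when $Af=y(D)$. Let $S(D)$ be the set of routes used by at least one such flow. Then $y(D)\in\operatorname{ri}Q_{S(D)}$. Moreover, $r\notin S(D)$ exactly when $y(D)$ lies in a face of $Q_{\mathcal R}$ that does not contain $a_r$. This is a closed condition on $D$, so $S(D')\supseteq S(D)$ for $D'$ near $D$.

In any open subinterval of $J$, the set $S(D)$ is therefore constant near a point where its size is largest. Consequently, the open intervals on which $S(D)$ is constant have dense union in $J$. Fix one such interval $I$, with $S(D)=S$. On $I$ we have $y=y^S$.

**Step 2: analytic dependence on demand.** The set $H=\{D>0:y^S(D)\in\operatorname{ri}Q_S\}$ is open and contains $I$. Let $(D_-,D_+)$ be its component containing $I$. Let $Y$ be the span of $Q_S$, and let $Z$ be the subspace of $Y$ on which the class coordinates vanish.

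On $\operatorname{ri}Q_S$, each resource coordinate is either positive or identically zero, so the restriction of $\Psi$ is analytic. By convexity, a point of $\operatorname{ri}Q_S$ with class coordinates $Dm$ equals $y^S(D)$ exactly when the derivative of $\Psi$ there vanishes on $Z$.

At such a point, the Hessian on $Z$ is $\sum_ec_e'(y_e)z_e^2$, summed over the nonconstant resources that occur in $S$. If it vanishes at $z\in Z$, then all resource coordinates of $z$ vanish. The derivative of $\Psi$ in direction $z$ is then $z_0$, so $z_0=0$ as well. The Hessian is thus positive definite on $Z$. By the analytic implicit function theorem, $y^S$ is analytic on $H$.

To obtain analytic route flows, we use the mean-value map familiar from exponential families:
$$\mu(u)=\sum_{r\in S}e^{\langle u,a_r\rangle}a_r,\qquad u\in Y.$$
It is the gradient of a function whose Hessian is positive definite on $Y$. Hence it is injective and has an analytic inverse on its image.

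That image is $\operatorname{ri}Q_S$. Indeed, if all $g_r>0$, the function $\sum_{r\in S}\big(e^{\langle u,a_r\rangle}-g_r\langle u,a_r\rangle\big)$ is coercive on $Y$, and its minimizer satisfies $\mu(u)=\sum_{r\in S}g_ra_r$.

For $D\in H$, define
$$f_r(D)=\exp\big\langle\mu^{-1}(y^S(D)),a_r\big\rangle\quad(r\in S),\qquad f_r(D)=0\quad(r\notin S).$$
This flow is analytic in $D$, is positive on $S$, and satisfies $Af(D)=y^S(D)$.

**Step 3: no route is abandoned.** We claim that $D_-=0$. Choose $\theta<1$ so close to one that $I'=I\cap\theta^{-1}I$ is nonempty. By (∗), there is a garbling $K$ such that $\theta Kf(D)$ is an equilibrium flow at $\theta D$ for every $D\in I'$.

That flow is supported on $S$, and $f_s(D)>0$ for all $s\in S$. Therefore $v_s=\sum_rK_{rs}a_r$ lies in $Q_S$ for each $s\in S$, and
$$y^S(\theta D)=\theta\sum_{s\in S}f_s(D)\,v_s\qquad(D\in I'). \tag{3}$$
Both sides are analytic on the interval $(D_-/\theta,D_+)$, which contains $I'$. So (3) holds on this entire interval.

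A strictly positive combination of the $v_s$ lies in a given face of $Q_S$ exactly when all the $v_s$ do. For $D\in I'$, the combination in (3) lies in no proper face. Hence every strictly positive combination of the $v_s$ lies in $\operatorname{ri}Q_S$.

Suppose that $D_->0$. Then $D_-/\theta\in(D_-,D_+)$, so $f_s(D_-/\theta)>0$ for all $s\in S$. Letting $D\downarrow D_-/\theta$ in (3) gives $y^S(D_-)\in\operatorname{ri}Q_S$. This puts $D_-$ in the open set $H$, although it is an endpoint of a component of $H$. The contradiction proves the claim.

**Step 4: conclusion.** For every $D\in(0,D_+)$, the flow $f(D)$ is an equilibrium of the game restricted to $S$, and it uses all of $S$. Routes of $S$ in the same class thus have equal costs. Letting $D\to0$ shows that they have equal free-flow costs.

In case (b), it follows that $S$ contains one route per class. In case (a), we have
$$c_r(Dm\circ p)=b_r+D^\nu\big(c_r(m\circ p)-b_r\big),$$
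so a mixed action that equalizes the costs of each class within $S$ at one demand does so at all demands. In both cases, $y^S(D)/D$ does not depend on $D$.

There are finitely many sets $S$. Thus the continuous function $y(D)/D$ takes finitely many values on a dense subset of the interval $J$, and so it is constant. An equilibrium mixed action at one point of $J$ is then an equilibrium at every point of $J$. ∎

#### A.2 Case (c)

Normalize $m=1$, and let $\kappa(D)$ be the equilibrium cost per driver. Resources with fee above $\kappa$ are empty. A resource with fee below $\kappa$ is an on-street zone with $\gamma_e>\kappa$ and load
$$x_e=\frac{(\gamma_e-\beta_e)R_e}{\gamma_e-\kappa}. \tag{4}$$
At most one resource has fee equal to $\kappa$, and it takes the remaining demand. The equilibrium $p(D)$ is therefore unique, and hence continuous.

If $\kappa(D)<\kappa(D')$, every resource used at $D$ has a larger load at $D'$, so $D<D'$. Thus $\kappa$ is nondecreasing. It follows that $J$ splits into finitely many points and intervals on which the signs of all the differences $\beta_e-\kappa$ are constant.

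On each such interval, $p$ agrees with a function $\tilde p$ that is analytic on $(0,\infty)$ and has a limit at infinity. There are two possibilities.

- If $\kappa$ equals a fee, the loads (4) are constant. We take $\tilde p(D)=u+v/D$ for suitable vectors $u,v$.
- Otherwise, let $S$ be the set of used zones. The sum of (4) over $S$ is an analytic bijection, with positive derivative, from $\kappa\in(-\infty,\min_S\gamma_e)$ onto $D\in(0,\infty)$. The shares $x_e/D$, with zeros outside $S$, define $\tilde p$. They are bounded rational functions of $\kappa$, so they converge as $D\to\infty$.

For $\theta$ close to one, (∗) gives $K\tilde p(D)=\tilde p(\theta D)$ on an open interval, and hence for all $D>0$. A garbling does not increase the $\ell_1$ norm. So, for any $D,D'>0$,
$$\|\tilde p(D)-\tilde p(D')\|_1\le\|\tilde p(\theta^{-k}D)-\tilde p(\theta^{-k}D')\|_1\longrightarrow0\qquad(k\to\infty).$$
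Thus $p$ is constant on each of the finitely many pieces. By continuity, it is constant on $J$. ∎

#### A.3 Case (d)

We use two standard facts [7]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and a bounded semialgebraic function on a half-line has a limit at infinity.

The condition $p\in W(D)$ is semialgebraic in $(D,p)$. The member $p(D)$ of $W(D)$ with least Euclidean norm is therefore a bounded semialgebraic function of $D$, and has a limit $p_\infty$.

Fix $D_1,\dots,D_k\in J$. Since $J$ is unbounded, (∗) gives, for every $\theta\in(0,1)$, a garbling $K_\theta$ with
$$K_\theta\,p(D_j/\theta)\in W(D_j)\qquad(j=1,\dots,k).$$
Let $\theta\to0$ along a sequence on which $K_\theta$ converges to some $K$. Then $Kp_\infty\in\bigcap_jW(D_j)$. The compact sets $W(D)$, $D\in J$, thus have the finite intersection property, so they have a common member. ∎

### B. Proof of Theorem 4.2

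Let $p^0$ be the mixed action in which each class $i$ takes $r_i$. Call all other routes *detours*.

**Step 1: if $p^0\in W(d)$, then $W(d)=\{p^0\}$.** By Lemma 4.1, two equilibria put the same load on every strictly increasing resource. They have the same potential, so they also incur the same total cost on the constant resources. Hence they have the same value of $\sum_rf_rb_r=\sum_ex_ec_e(0)$. This sum is uniquely minimized by $p^0$.

**Step 2: every weighted cost can be reduced.** Fix $w\ge0$ with $w\ne0$. We show that some shortlist with demands in the box has $w\cdot X(L)<0$. Suppose not.

Choose $i$ with $w_i>0$. Put $m_i=\bar d_i$ and $m_j=\delta$ for $j\ne i$. For small $\delta>0$, the point $m$ lies in the box, and the hypotheses and continuity give two facts. First, $p^0\notin W(m)$. Second, $p^0\in W(d)$ whenever all coordinates of $d$ are at most $\delta$.

The curve $d(t)=(m_je^{w_jt})_j$, $t\le0$, stays in the box. The set
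$$B=\{t\le0:p^0\notin W(d(t))\}$$
is relatively open, contains $0$, and is bounded below. Thus $t_0=\inf B$ lies in $(-\infty,0)$.

Fix equilibria $p(t)\in W(d(t))$ for $t\le0$. For each detour $s$, let
$$t_s=\inf\{t\le0:p_s(t)>0\},$$
with $t_s=+\infty$ if $s$ is never used.

Now take any $h\in(0,-t_0)$. Lemma 4.3 gives a garbling $K$ with $Kp(t)\in W(d(t-h))$ for all $t\le0$. Taking $t<t_0$ and using Step 1 shows that $Kp^0=p^0$. Let $U$ be the set of routes that $K$ sends to a detour with positive probability. Since $K$ fixes $p^0$, the set $U$ consists of detours. By Step 1, for every $t\le0$,
$$t-h\in B\iff Kp(t)\ne p^0\iff p_s(t)>0\text{ for some }s\in U.$$
Since $t_0+h<0$, taking the infimum over such $t$ gives
$$t_0+h=\min_{s\in U}t_s .$$
The right side belongs to a finite set that does not depend on $h$. The left side ranges over an interval. This contradiction completes Step 2.

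**Step 3: all classes gain together.** Consider the convex hull of the vectors $X(L)$, over all shortlists with demands in the box. If it were disjoint from the open negative orthant, a separating hyperplane would give a nonzero $w\ge0$ with $w\cdot X(L)\ge0$ for all these shortlists. Step 2 rules this out.

Some finite convex combination $\bar X$ therefore has all its coordinates negative. Lemma 4.2, with $\eta<\min_i|\bar X_i|$, gives the required mechanism. ∎
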